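# Sparse Recovery with Fusion Frames: How the Number of Gaussian Measurements Depends on the Number of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of $s$-sparse signals in a fusion frame with $N$ subspaces and coherence at most $\lambda\le 1/2$, by mixed $\ell_1/\ell_2$ minimization from vector-valued Gaussian measurements. The best known uniform guarantee that is linear in $s$ contains the product $\lambda s\ln N$. We show that the worst-case number of measurements is instead $\lambda^2s\sqrt{\log_sN}+\lambda^3s\log_sN$, up to a factor of order $\ln(1/\lambda)$. This holds for both uniform and nonuniform recovery, provided that $s$ is large, $N\ge s^5$, $\lambda\ge s^{-1/3}\ln s$, and the subspaces have dimension at most $\ln N$. In particular, over a long range the dependence on $N$ is $\sqrt{\ln N}$.**

## I. Introduction

Compressed sensing recovers an $s$-sparse vector of length $N$ from about $s\ln(N/s)$ random measurements [1], [2]. In the fusion frame version of the problem [3], [4], the $j$th entry of the signal is a vector in a known subspace $W_j$. Ayaz and Rauhut [5] showed that fewer measurements are needed when the coherence $\lambda$ of the subspaces is small. Their bound was improved in [6] to one with leading term $\lambda s\ln N$. There the coherence acts as a discount on $s$, and the classical logarithm is unchanged.

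We ask whether $N$ really enters in this way. The logarithm pays for the number of possible supports. However, a support is hard to handle only if its subspaces lie near a space of low dimension, and incoherence limits how many subspaces can do so. For Gaussian measurements, and in the parameter range stated in the abstract, this changes the scaling. The worst-case cost grows like $\sqrt{\ln N}$ until $\log_sN$ reaches $\lambda^{-2}$. It then becomes linear in $\ln N$, with a coefficient that is cubic in $\lambda$ up to logarithms.

## II. Fusion Frames

Let $W_1,\dots,W_N\subset\mathbb R^d$ be subspaces of dimension $k$ with orthogonal projections $P_j$. They form a *fusion frame* if $\sum_jP_j$ is positive definite, which can always be arranged by passing to their span. The fusion frame has *coherence at most* $\lambda$ if
$$\|P_iP_j\|\le\lambda\quad\text{for all } i\ne j .$$
Here $\|\cdot\|$ is the operator norm, or the Euclidean norm for vectors.

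We write signals as $N\times d$ matrices $X$ with rows $x_j$, and set
$$\mathcal H=\{X: x_j\in W_j\text{ for all }j\},\qquad \|X\|_{2,1}=\sum_j\|x_j\|.$$
A signal is $s$-sparse if it has at most $s$ nonzero rows. The matrix $X_S$ keeps the rows of $X$ in $S$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. The letters $C,c$ stand for positive universal constants that may change from line to line.

### A. Sparse Recovery Problem

The measurements are the $m$ vectors $\sum_ja_{ij}x_j$, that is, the rows of $AX$. The decoder is
$$(L1)\qquad \min_{Z\in\mathcal H}\|Z\|_{2,1}\quad\text{subject to}\quad AZ=AX .$$
Unless stated otherwise, $A\in\mathbb R^{m\times N}$ has independent standard Gaussian entries and is drawn after the fusion frame has been fixed. Its columns are $a_1,\dots,a_N$.

### B. Relation with Previous Work

Boufounos, Kutyniok and Rauhut [4] proved that $m\gtrsim s\ln(eN/s)$ suffices for every fusion frame. The coherence-dependent results of [5] include a nonuniform guarantee of order $1+\lambda s$ times logarithmic factors; see also [7]. To our knowledge, the best uniform bound that is linear in $s$ is that of Ayaz, Dirksen and Rauhut [6, Theorem 3.2],
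$$m\ge C(\ln^2s+\lambda s)(k+\ln N).\tag{1}$$
They also showed [6, Theorem 2.4] that, for any matrix, recovery of all $4s$-sparse signals by $(L1)$ forces
$$md\ge c_1s\ln(N/(32s))+c_2sk,\tag{2}$$
with universal $c_1,c_2>0$. They left the gap between necessary and sufficient conditions open.

It is known from the joint sparsity model that signals with linearly independent or orthogonal rows are easier to recover [8], [9]. Our proof exploits rank too, but applies it to the elements of the kernel.

### C. Scaling Function

Our bounds are expressed through
$$\Phi(L)=\lambda^2s\sqrt L+\lambda^3sL,\qquad L\ge1 .$$
The first term dominates for $L\le\lambda^{-2}$, and the second for $L\ge\lambda^{-2}$.

### D. A Nonuniform Lower Bound

We begin with a fusion frame in which even one fixed signal is hard to recover.

**Theorem II.1.** *Let $s\ge C$, $N\ge s^5$, $s^{-1/2}\le\lambda\le1/2$ and $k\ge1$. There are a fusion frame with $N$ subspaces of dimension $k$ and coherence at most $\lambda$, and an $s$-sparse $X\in\mathcal H$, with the following property. If*
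$$m\le c\,\Phi(\log_sN),$$
*then with probability at least $9/10$ the signal $X$ is not a minimizer of $(L1)$. For $k=1$ one can take $d\le C\lambda^{-2}\ln N$.*

In this dimension, (2) gives only $m\gtrsim\lambda^2s$. The growth in $N$ is therefore invisible to (2). The proof is in Section V.

## III. Sparse Recovery Using the Fusion Null Space Property

The restricted isometry property (RIP) used in [5], [6] requires $m\gtrsim\lambda s\ln(N/s)$ for some fusion frames (Section VI). We work instead with a stable form of the null space property of [4].

**Definition III.1.** The matrix $A$ has the *stable fusion null space property* of order $s$ if $\|Z_S\|_{2,1}\le\frac13\|Z\|_{2,1}$ whenever $Z\in\mathcal H$, $AZ=0$ and $|S|\le s$.

**Proposition III.2.** *Under this property, for every $X\in\mathcal H$, every minimizer $\hat X$ of $(L1)$ satisfies*
$$\|X-\hat X\|_{2,1}\le6\min_{|S|\le s}\|X_{S^c}\|_{2,1}.$$

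This is the standard argument. For $Z=\hat X-X$, minimality gives $\|Z_{S^c}\|_{2,1}\le\|Z_S\|_{2,1}+2\|X_{S^c}\|_{2,1}$. Hence $\|Z\|_{2,1}\le\frac23\|Z\|_{2,1}+2\|X_{S^c}\|_{2,1}$.

Our main result is the following.

**Theorem III.3.** *Let $(W_j)_{j=1}^N$ have dimension $k$ and coherence at most $\lambda\in(0,1/2]$, and let $4\le s\le N$. Assume that*
$$m\ge C\left[\ln(1/\lambda)\,\Phi\!\left(\frac{k+\ln N}{\ln s}\right)+\ln N+k\ln^2s\right].\tag{3}$$
*Then with probability at least $1-2e^{-cm}$ the matrix $A$ has the stable fusion null space property of order $s$. In particular, $(L1)$ recovers all $s$-sparse signals in $\mathcal H$.*

The right-hand side of (3) never exceeds a constant times that of (1). Combining the two theorems answers our question.

**Corollary III.4.** *Let $s\ge C$, $N\ge s^5$, $k\le\ln N$ and $s^{-1/3}\ln s\le\lambda\le1/2$. Let $m^*$ be the least $m$ such that, for every fusion frame with these parameters, $(L1)$ recovers all $s$-sparse signals with probability at least $1/2$. Then*
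$$c\,\Phi(\log_sN)\le m^*\le C\ln(1/\lambda)\,\Phi(\log_sN).$$
*The same bounds hold if one only asks that each fixed $s$-sparse signal be recovered with probability at least $1/2$.*

Indeed, in this range $\lambda^3s\log_sN\ge\ln^2s\,\ln N$, which absorbs the last two terms of (3).

We do not treat measurement noise or non-Gaussian ensembles. We also do not claim that the dependence on $k$ is optimal when $k>\ln N$.

## IV. Proof of Theorem III.3

The plan is to show that kernel elements have rapidly decaying singular values, whereas a matrix with many large incoherent rows does not.

Put
$$\Lambda=\ln(1/\lambda),\qquad \ell=k+\ln N,\qquad L=\ell/\ln s .$$
We may assume $\lambda\ge s^{-1/2}$. Otherwise we replace $\lambda$ by $s^{-1/2}$, for which $\Lambda\Phi(L)\le\ell$. Thus $2\Lambda\le\ln s\le\ell$.

For a bounded set $K$ of matrices, $w(K)=\mathbb E\sup_{Z\in K}\langle G,Z\rangle$ denotes its Gaussian width, with $G$ standard Gaussian. The width is translation invariant and additive under Minkowski sums. We use the Sudakov–Fernique comparison and the following standard facts [10], [11].

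- A subset of $K$ that is $\delta$-separated in Frobenius norm has at most $\exp(Cw(K)^2/\delta^2)$ elements.
- A 1-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- The Frobenius distance from $G$ to a closed set of Gaussian measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.
- An $m\times k$ Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt k$.

### A. Singular Values of Kernel Elements

For $r=d=1$, the next statement is a form of Gordon's escape theorem [12]. We need the additional factor $r$, both in the estimate and in the exponent.

**Proposition IV.1.** *Let $E_1,\dots,E_N\subset\mathbb R^d$ be subspaces of dimension at most $k$. Let $K$ be a bounded set of matrices whose $j$th row lies in $E_j$, and let $w>0$ satisfy $w\ge w(K)$. If $m\ge C(k+\ln N)$ and $r\ge1$, then with probability at least $1-e^{-mr/400}$,*
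$$\sigma_r(Z)\le\frac{Cw}{r\sqrt m}\quad\text{for all }Z\in K\text{ with }AZ=0 .$$

*Proof.* Let $\Gamma$ be a large constant, and set $\sigma=\Gamma w/(r\sqrt m)$ and $\delta=\sigma\sqrt r/10$. Choose a maximal $\delta$-separated subset $\mathcal N$ of $\{Z\in K:\sigma_r(Z)\ge\sigma\}$. Then $\ln|\mathcal N|\le Cmr/\Gamma^2\le mr/400$. It therefore suffices to fix $Z_0\in\mathcal N$ and show that, with probability at least $1-e^{-mr/200}$, the kernel misses
$$K_0=\{Z\in K:\|Z-Z_0\|_F\le\delta\}.$$

Take a singular value decomposition $Z_0=\sum_i\sigma_ip_iq_i^T$ and put $B=\sum_{i\le r}\sigma_i^{-1}p_iq_i^T$. Then $\|B\|\le1/\sigma$ and $\|B\|_F\le\sqrt r/\sigma$, and $\Pi=BZ_0^T$ is an orthogonal projection of rank $r$. For $Z\in K_0$ it follows that
$$|\langle B,Z-Z_0\rangle|\le r/10,\qquad\|BZ^T\|_F\le1.1\sqrt r .\tag{4}$$
Let $\nu(A)$ be the largest norm of a restriction of $A$ to one of the spaces $BE_j$. Then $\mathbb E\nu\le\sqrt m+\sqrt k+\sqrt{2\ln N}\le1.5\sqrt m$.

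We claim that the closed set
$$\mathcal G=\{A:\ \nu(A)\le2\sqrt m\ \text{ and }\ \langle AB,AZ\rangle\ge mr/2\text{ for all }Z\in K_0\}$$
has measure at least $1/2$. The first condition fails with probability at most $e^{-m/8}$. The variable $\langle AB,AZ_0\rangle=\|A\Pi\|_F^2$ is chi-squared with $mr$ degrees of freedom. Since $m$ is large, it is at least $0.8mr$ with probability at least $0.9$.

For the increments $D\in K-Z_0$ we use Gaussian decoupling, as in [13]. Write $b_D(A,A')=\langle AB,A'D\rangle$, and let $A'$ be an independent copy of $A$. Then
$$2\,[b_D(A,A)-b_D(A',A')]=b_D(A-A',A+A')+b_D(A+A',A-A').$$
The matrices $(A\pm A')/\sqrt2$ are independent and standard Gaussian, so Jensen's inequality gives
$$\mathbb E\sup_D\big|b_D(A,A)-m\langle B,D\rangle\big|\le2\,\mathbb E\sup_D|b_D(A',A)| .$$
Given $A'$, the process $b_D(A',A)=\langle A'BD^T,A\rangle$ is Gaussian. The $j$th row of $D-D'$ lies in $E_j$, so its increments satisfy
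$$\|A'B(D-D')^T\|_F\le\frac{\nu(A')}{\sigma}\|D-D'\|_F .$$
Since $0\in K-Z_0$, the Sudakov–Fernique comparison yields
$$\mathbb E\sup_D\big|b_D(A,A)-m\langle B,D\rangle\big|\le\frac{4w\,\mathbb E\nu}{\sigma}\le\frac{6mr}{\Gamma}.$$
For $\Gamma\ge300$, the supremum is thus at most $0.2mr$ with probability at least $0.9$. Together with (4), this proves the claim.

Consequently, with probability at least $1-e^{-mr/200}$ we can write $A=A_0+\Delta$ with $A_0\in\mathcal G$ and $\|\Delta\|_F\le\sqrt{mr}/10$. For $Z\in K_0$, summing over the rows of $Z$ and using (4) gives
$$\|A_0BZ^T\|_F\le\nu(A_0)\|BZ^T\|_F\le2.2\sqrt{mr}.$$
Hence
$$\langle A_0B,AZ\rangle=\langle A_0B,A_0Z\rangle+\langle A_0BZ^T,\Delta\rangle\ge0.5mr-0.22mr>0,$$
and so $AZ\ne0$. ∎

### B. Subspaces Near a Space of Low Dimension

For a subspace $V$, put $\phi_j=\|P_jP_V\|_F^2$ and $\tau_j=\|P_jP_V\|^2$. Let $\phi_n^*$ and $\tau_n^*$ denote the $n$th largest of these values. The following lemma adapts the tensor power argument of Welch [14] and Alon [15].

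**Lemma IV.2.** *If $\dim V\le r$ and $n\le N$, then*
$$\phi_n^*\le\frac rn+\lambda\sqrt{rk},\qquad\tau_n^*\le\frac rn+\lambda\sqrt r .\tag{5}$$
*If in addition $n\ge\lambda^{-2}$, then*
$$(\tau_n^*)^2\le3.9\,\lambda^2\left(1+\frac{4r\Lambda}{\ln n}\right).\tag{6}$$

*Proof.* Let the columns of $Q$ be orthonormal bases of the $n$ subspaces with the largest $\phi_j$. Then $Q^TQ=I+H$ with $\|H\|_F\le\lambda n\sqrt k$. Now $n\phi_n^*\le\operatorname{tr}(P_VQQ^T)$. This trace is at most the sum of the $r$ largest eigenvalues of $QQ^T$, hence at most $r+\sqrt r\|H\|_F$. This proves the first bound in (5). For the second, choose unit vectors $u_j\in W_j$ with $\|P_Vu_j\|^2=\tau_j$, and apply the first bound to the lines they span.

For (6), let $p=\lfloor\ln n/(2\Lambda)\rfloor$. Then $p\ge1$, $p\ge\ln n/(4\Lambda)$ and $n\lambda^{2p}\ge1$. Let $F=\sum u_j^{\otimes p}(u_j^{\otimes p})^T$, summed over the $n$ indices with the largest $\tau_j$. Then
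$$\|F\|_F^2\le n+n^2\lambda^{2p}\le2n^2\lambda^{2p}.$$
The orthogonal projection $\Pi$ onto the $p$th symmetric power of $V$ has rank at most $R=\binom{r+p-1}{p}$, and it maps $u^{\otimes p}$ to $(P_Vu)^{\otimes p}$. Therefore
$$n(\tau_n^*)^p\le\operatorname{tr}(\Pi F)\le\sqrt{2R}\,n\lambda^p,$$
that is, $(\tau_n^*)^2\le(2R)^{1/p}\lambda^2$. The factor $(2R)^{1/p}$ equals $2r$ for $p=1$, and is at most $\sqrt2\,e\,(1+r/p)$ for $p\ge2$. In both cases it is at most $3.9(1+r/p)$. ∎

We draw two consequences. The first concerns the unit ball of $\mathcal H$ after projection onto $V$. Define $\omega(r)>0$ by
$$\omega(r)^2=1+\lambda\sqrt{r\Lambda\ell}+\lambda\ell .$$

**Lemma IV.3.** *Let $1\le r\le32s$ and $\dim V\le r$. The set $\{ZP_V:Z\in\mathcal H,\ \|Z\|_{2,1}\le1\}$ can be covered by $\exp(Crk\ln^2s)$ bounded sets of width at most $C\omega(r)$. Each of them consists of matrices whose $j$th row lies in $P_VW_j$.*

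*Proof.* Let $n_0=r\lceil\ln s\rceil$. Let $J$ consist of the indices of the $n_0$ largest $\phi_j$ and of the $n_0$ largest $\tau_j$. The set in question is contained in $K_1+K_2$, where $K_1$ comes from the $Z$ supported on $J$, and $K_2$ from those supported on $J^c$.

The set $K_1$ lies in the Frobenius unit ball of the space of matrices that are supported on $J$ and have rows in the spaces $P_VW_j$. This space has dimension at most $q=2n_0\min\{k,r\}$. Its unit ball is covered by $(3\sqrt q)^q\le\exp(Crk\ln^2s)$ balls of radius $q^{-1/2}$, and each of these has width at most 1.

It remains to bound
$$w(K_2)=\mathbb E\max_{j\notin J}\|P_jP_Vg_j\|,$$
where the $g_j$ are standard Gaussian vectors. Fix $j\notin J$, and let $n>n_0$ be the position of $\tau_j$ in decreasing order. By (5), $\phi_j\le1+\lambda\sqrt{rk}\le C\omega(r)^2$.

If $n<\lambda^{-2}$, then $\ln n\le\sqrt{2\Lambda\ell}$, and (5) gives
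$$\tau_j\ln n\le\frac{r\ln n}{n}+\lambda\sqrt{2r\Lambda\ell}\le C\omega(r)^2,$$
by the choice of $n_0$. If $n\ge\lambda^{-2}$, then (6) gives
$$\tau_j\ln n\le2\lambda\ell+4\lambda\sqrt{r\Lambda\ell}\le C\omega(r)^2 .$$
By concentration, $\|P_jP_Vg_j\|$ exceeds $\sqrt{\phi_j}+u\sqrt{\tau_j\ln n}$ with probability at most $n^{-u^2/2}$. Summing over $n\ge3$ and integrating over $u\ge2$ yields $w(K_2)\le C\omega(r)$. ∎

The second consequence is that incoherent rows are far from low rank. Define
$$\rho(t)=t\quad(t\le\lambda^{-2}),\qquad\rho(t)=\frac{\ln t}{2\lambda^2\Lambda}\quad(t>\lambda^{-2}).$$
Since $2\Lambda\ge1$, we have $\rho(t)\le t$.

**Lemma IV.4.** *Let the rows of $U$ be unit vectors from $t$ distinct subspaces $W_j$. Let $r=\lceil c_0\rho(t)\rceil$ with $c_0=10^{-4}$. Then $\sum_{i\ge r}\sigma_i(U)^2\ge t/200$.*

*Proof.* Let $V$ be spanned by the first $r-1$ right singular vectors of $U$, so that $\dim V<c_0\rho(t)$. Put $n=\lceil t/2\rceil$.

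If $n\le\lambda^{-2}$, then (5) gives $\tau_n^*\le2c_0+\sqrt{2c_0}$. Otherwise $\ln t\le2\ln n$, and (6) gives $(\tau_n^*)^2\le0.975+16c_0$. In either case $\tau_n^*\le0.99$. So at least $t/2$ rows of $U$ have squared distance at least $0.01$ from $V$. The sum of the squared distances of all rows is $\sum_{i\ge r}\sigma_i(U)^2$. ∎

### C. Verification of the Null Space Property

Let $\eta=1/(300s^2)$. In the unit sphere of each $W_j$, fix an $\eta$-net with at most $(3/\eta)^k$ points. Let $\mathcal V_r$ be the family of spaces spanned by at most $32r$ points of these nets. Then $\ln|\mathcal V_r|\le Cr(\ln N+k\ln s)$.

We apply Proposition IV.1 to every set supplied by Lemma IV.3, for all $V\in\mathcal V_r$ and $1\le r\le s$. By (3), there are at most $e^{mr/800}$ such sets for each $r$. Hence, with probability at least $1-2e^{-m/800}$,
$$\sigma_r(ZP_V)\le\frac{C\omega(r)}{r\sqrt m}\tag{7}$$
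for all these $r$ and $V$, and for all $Z\in\mathcal H$ with $AZ=0$ and $\|Z\|_{2,1}=1$. The rest of the proof is deterministic.

Fix such a $Z$, and let $z_1^*\ge z_2^*\ge\cdots$ be its row norms. Fix $t\le s$ with $z_t^*>0$. Normalize the $t$ largest rows of $Z$, replace each by a nearest point of its net, and call the resulting matrix $U$. Deleting rows does not increase singular values, so (7) implies
$$\sigma_r(UP_V)\le\frac{C\omega(r)}{r\sqrt m\,z_t^*}+\eta\sqrt s\qquad(V\in\mathcal V_r,\ r\le s).\tag{8}$$

We use the following case of the subset selection theorem of Guruswami and Sinop [16]. For every matrix $U$ and every $p\ge1$, some space $V$ spanned by at most $2p$ rows of $U$ satisfies
$$\|U-UP_V\|_F^2\le2\sum_{i>p}\sigma_i(U)^2 .$$
Write $T(r)=\sum_{i\ge r}\sigma_i(U)^2$. For $r\le t$, take $p=16r$, so that $V\in\mathcal V_r$. Approximate $U$ by the best approximation to $UP_V$ of rank $r-1$. Since $UP_V$ has rank at most $32r$, Pythagoras' theorem and (8) give
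$$T(r)\le2T(16r)+32r\,\sigma_r(UP_V)^2\le2T(16r)+\frac{C\omega(r)^2}{rm(z_t^*)^2}+64r\eta^2s .$$

We iterate this until the argument of $T$ exceeds $t$, where $T$ vanishes. Because $\omega(16r)^2\le4\omega(r)^2$, the middle terms form a geometric series with ratio at most $1/2$. The last terms add up to at most $128s^3\eta^2\le1/400$. Thus
$$T(r)\le\frac{C\omega(r)^2}{rm(z_t^*)^2}+\frac1{400}.$$
Now take $r=\lceil c_0\rho(t)\rceil$ and apply Lemma IV.4. As $\omega(r)$ increases and $\omega(r)^2/r$ decreases in $r$, we obtain
$$(tz_t^*)^2\le\frac Cm\cdot\frac{t\,\omega(\rho(t))^2}{\rho(t)}\qquad(1\le t\le s).\tag{9}$$

*a) Small values of $t$:* For $t\le\lambda^{-2}$ we have $\rho(t)=t$. Therefore
$$\sum_{t\le\lambda^{-2}}z_t^*\le\frac C{\sqrt m}\sum_{t\le\lambda^{-2}}\frac{1+(\lambda^2t\Lambda\ell)^{1/4}+\sqrt{\lambda\ell}}{t}\le\frac{C\big(\Lambda+(\Lambda\ell)^{1/4}+\Lambda\sqrt{\lambda\ell}\big)}{\sqrt m}.$$
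Since $\Lambda\le\ln s\le\ell$ and $\Lambda\sqrt\lambda\le1$, this is at most $C(\ln s+\sqrt\ell)/\sqrt m$.

*b) Large values of $t$:* For $\lambda^{-2}<t\le s$ we have $\omega(\rho(t))^2\le C(\sqrt{\ell\ln t}+\lambda\ell)$. Using $\ln s/\ln t\le2\sqrt{s/t}$, we find
$$\frac{t\,\omega(\rho(t))^2}{\rho(t)}\le C\Lambda\lambda^2t\,\frac{\ln s}{\ln t}\,(\sqrt L+\lambda L)\le C\sqrt{t/s}\;\Lambda\Phi(L).$$
By (9),
$$\sum_{\lambda^{-2}<t\le s}z_t^*\le C\sqrt{\frac{\Lambda\Phi(L)}m}\,\sum_{t\le s}\frac{(t/s)^{1/4}}t\le C\sqrt{\frac{\Lambda\Phi(L)}m}.$$

If the constant in (3) is large enough, each of the two sums is at most $1/6$. Hence $\sum_{t\le s}z_t^*\le1/3$, which proves Theorem III.3. ∎

## V. Proof of Theorem II.1

It suffices to treat $k=1$. For larger $k$, we add to each line a $(k-1)$-dimensional space orthogonal to everything else. This changes neither the coherence nor the feasibility of a competitor to $X$. It also suffices to treat the largest admissible $m$, since deleting rows of $A$ enlarges the feasible set. In this section $\ell=\ln N$, so that $m\le s\ell$.

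The signal will be supported on $s$ lines in a space of low dimension $r$. The other lines will be tilted slightly towards that space.

*a) The fusion frame:* A uniform unit vector $h\in\mathbb R^q$ satisfies $\mathbb P(|\langle h,v\rangle|>t)\le2e^{-qt^2/2}$ for every unit $v$. Hence, for $r=\lceil6\lambda^{-2}\ln s\rceil$, there are unit vectors $u_1,\dots,u_s\in\mathbb R^r$ with $|\langle u_i,u_j\rangle|\le\lambda$ for $i\ne j$. Put
$$\beta^2=\frac{\lambda}{300\sqrt{r\min\{r,\ell\}}}.$$
Since $\min\{r,\ell\}\ge\ln s$ and $6\lambda^{-2}\ln s\le r\le7\lambda^{-2}\ln s$, we have
$$9\beta^2\ln s\le\lambda^2,\qquad100\beta^2r\le3 .\tag{10}$$
For large $s$, the set
$$\Omega=\{g\in\mathbb R^r:\ \|g\|\le10\sqrt r,\ \max_i|\langle u_i,g\rangle|\le3\sqrt{\ln s}\}$$
has Gaussian measure at least $0.98$.

Let $q=\lceil32\lambda^{-2}\ell\rceil$ and work in $\mathbb R^r\oplus\mathbb R^q$. For $i\le s$, let $W_i$ be spanned by $(u_i,0)$. For $j>s$, let $W_j$ be spanned by
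$$f_j=(\beta g_j,h_j).$$
Here $g_j$ is standard Gaussian conditioned on $\Omega$, $h_j$ is uniform on the unit sphere, and all these vectors are independent. By (10), $1\le\|f_j\|\le2$ and $|\langle f_j,(u_i,0)\rangle|\le\lambda$.

Except with probability $CN^{-2}$, all distinct $j,j'>s$ satisfy $|\langle h_j,h_{j'}\rangle|\le\lambda/2$ and $|\langle g_j,g_{j'}\rangle|\le\sqrt{8\ell}\,\|g_{j'}\|$. Together with $\|g_j\|\le10\sqrt r$, the latter gives
$$|\langle g_j,g_{j'}\rangle|\le100\sqrt{r\min\{r,\ell\}}.$$
The coherence is then at most $\lambda$. Let $X$ have rows $(u_i,0)$ for $i\le s$ and zero rows otherwise.

*b) Dual certificates are short:* Suppose that $X$ minimizes $(L1)$. By the optimality conditions, there is $Y=(Y_1,Y_2)\in\mathbb R^{m\times(r+q)}$ with
$$\langle a_i,Y_1u_i\rangle=1\quad(i\le s),\qquad\langle a_j,Yf_j\rangle\le\|f_j\|\le2\quad(j>s).\tag{11}$$
So the half-space $\{M:\langle Y,M\rangle>2\}$ contains none of the $N-s$ independent, identically distributed points $a_jf_j^T$.

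We use the $\varepsilon$-net theorem [17], in the spirit of its application to random polytopes in [18]. It states that $n\ge8/\varepsilon$ independent samples from a distribution on $\mathbb R^D$ meet every open half-space of measure at least $\varepsilon$, except with probability $2(2n+1)^{D+1}2^{-\varepsilon n/2}$. Here
$$D=m(r+q)\le Cs^2\ell^2\le CN^{2/5}\ell^2 .$$
For $\varepsilon=N^{-1/2}$, the exceptional probability therefore tends to zero as $N$ grows. Outside this event, every $Y$ satisfying (11) obeys
$$\mathbb P(\langle a,Yf\rangle>2)<N^{-1/2},\tag{12}$$
where $a$ and $f=(\beta g,h)$ are fresh samples.

For an unconditioned Gaussian $g$ we have $\mathbb E\|Y_1g\|^4\le3\|Y_1\|_F^4$. By the Paley–Zygmund inequality, $\|Y_1g\|^2\ge\|Y_1\|_F^2/2$ with probability at least $1/12$. After conditioning on $\Omega$, this probability is still at least $1/20$. By the symmetry of $h$, it follows that
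$$\|Yf\|\ge\beta\|Y_1\|_F/\sqrt2$$
with probability at least $1/40$.

If $\beta\|Y_1\|_F>4/\sqrt\ell$, the left side of (12) is therefore at least $\frac1{40}\mathbb P(\xi>\sqrt{\ell/2})$, with $\xi$ standard normal. This is at least $cN^{-1/4}/\sqrt\ell$, which contradicts (12) for large $N$. Hence
$$\|Y_1\|_F\le\frac4{\beta\sqrt\ell}.$$

*c) Conclusion:* The matrix $M=\sum_{i\le s}a_iu_i^T$ has $\mathbb E\|M\|_F^2=ms$. So $\|M\|_F^2\le20ms$ with probability at least $19/20$. By (11), $s=\langle Y_1,M\rangle\le\|Y_1\|_F\|M\|_F$, and therefore
$$m\ge\frac{s\beta^2\ell}{320}.\tag{13}$$
On the other hand,
$$s\beta^2\ell=\frac{\lambda s}{300}\max\left\{\sqrt{\ell/r},\ \ell/r\right\}\ge\frac{\Phi(\log_sN)}{4200}.$$
So (13) contradicts the assumption on $m$ if $c$ is small.

Thus, with probability at least $9/10$ over the fusion frame and $A$ together, the coherence is at most $\lambda$ and $X$ is not a minimizer. By Fubini's theorem, some realization of the fusion frame has the stated property. ∎

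## VI. Examples

We take $k=1$ throughout. The first two examples use the Kerdock lines [19]. For $\lambda=2^{-i}$, these include $\lambda^{-4}/2$ lines of coherence $\lambda$ in dimension $\lambda^{-2}$. We take $i$ large.

*a) Polynomially many subspaces:* If $N\le s^a$ for fixed $a$, Theorem III.3 needs only
$$m\ge C_a\big(\lambda^2s\ln(1/\lambda)+\ln^2s\big).$$
For the Kerdock lines with $s=\lambda^{-3}$, condition (2) shows that every matrix needs $m\ge c\lambda^2s\ln(1/\lambda)$. So (3) is optimal up to a constant here, and the factor $\ln(1/\lambda)$ cannot be removed from the square root term.

*b) Very many subspaces:* Let $\lambda^{-3}\le s\le\lambda^{-4}/2$ and $\ln N\ge\lambda^{-2}\ln s$. In Section V we may then take $u_1,\dots,u_s$ among the Kerdock lines, with $r=\lambda^{-2}$. This gives $\beta^2=\lambda^3/300$, and (10) still holds. By (13), $c\lambda^3s\ln N$ measurements are necessary. Since $\ln s$ is now comparable to $\ln(1/\lambda)$, condition (3) shows that $C\lambda^3s\ln N$ suffice. In this range the worst-case number of Gaussian measurements has order exactly $\lambda^3s\ln N$.

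*c) Comparison with the fusion RIP:* Let $W_j$ be spanned by $u_j=\sqrt\lambda\,e_0+\sqrt{1-\lambda}\,e_j$. A signal with rows $v_ju_j$ satisfies $\|AX\|_F^2\ge\lambda\|Av\|^2$. Let $v$ be the unit vector proportional to the restriction of the first row of $A$ to its $s$ entries of largest modulus. For $N\ge s^2$ and large $s$, we then have $\|Av\|^2\ge cs\ln N$ with high probability. Hence the upper RIP inequality $\|AX\|_F^2\le2m\|X\|_F^2$ for $s$-sparse signals already requires $m\ge c\lambda s\ln N$. Theorem III.3 therefore cannot be obtained by bounding the fusion RIP constant.

## References

[1] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] P. G. Casazza, G. Kutyniok, and S. Li, "Fusion frames and distributed processing," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

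[4] P. Boufounos, G. Kutyniok, and H. Rauhut, "Sparse recovery from combined fusion frame measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] U. Ayaz and H. Rauhut, "Sparse recovery with fusion frames via RIP," in *Proc. SampTA*, 2013.

[6] U. Ayaz, S. Dirksen, and H. Rauhut, "Uniform recovery of fusion frame structured sparse signals," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016. Theorem numbers refer to arXiv:1407.7680.

[7] U. Ayaz, "Sparse recovery of fusion frame structured signals," arXiv:1804.02079, 2018.

[8] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, 2011.

[9] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

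[12] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, 1988.

[13] M. A. Arcones and E. Giné, "On decoupling, series expansions, and tail behavior of chaos processes," *J. Theoret. Probab.*, vol. 6, 1993.

[14] L. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[15] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[16] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. SODA*, 2012.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[18] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, "On the geometry of polytopes generated by heavy-tailed random vectors," *Commun. Contemp. Math.*, vol. 24, 2022.

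[19] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.
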